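# Turkeys in the Noise: A Square-Root Law for Mechanical Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A machine that need not halt on every input can predict every computable binary sequence with a vanishing proportion of failures. We determine what remains of this when the data are noisy. Suppose that a computable sequence is altered arbitrarily on a set of positions of upper density at most $a>0$, and count each wrong or missing prediction as a failure. An agent free of computational constraints can hold its upper failure rate arbitrarily close to $a$. For deterministic machines, the optimal worst-case rate is exactly $2\sqrt a-a$ when $a\le 1/4$, and $\min\{1,1/2+a\}$ otherwise. The upper bound holds on every sequence on which any machine at all has failure rate at most $a$. We also find the optimal trade-offs between noise levels, which form a one-parameter family. Computable Bayesians obey the same law if ties count as failures, and a rescaled version of it if ties are settled by a fair coin. For $a\le1/4$, randomized machines cannot get below $\sqrt a$. But if the noise has a limiting density of at most $a$, machines can come arbitrarily close to $a$.

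## 1. Introduction

Suppose that a stream of bits follows a computable pattern, except that some of the bits have been tampered with. We must guess each bit before it arrives. We are not told the pattern or where the tampering occurs, only that in the long run it affects at most a fraction $a$ of the bits. How often must we fail?

If computation is free, the answer is $a$. We list the patterns, follow the first that fits the data well enough, and eventually settle on one that goes on fitting.

For machines, even the noiseless problem is delicate. Putnam (1963) observed that a machine that always makes a prediction can be made to err at every step of a computable sequence. Podnieks (1975) showed that this obstacle disappears if the machine may fail to halt on some inputs: a single such machine predicts every computable sequence with failures of density zero. Belot (forthcoming) has recently drawn attention to this result and shown that computable Bayesians can reproduce it, since they can be exactly undecided wherever a given machine is silent. So in one sense there are universal learning machines, and some of them are Bayesians.

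But Podnieks's machine abandons a hypothesis for good at the first mismatch with the data. One would like to know whether universal mechanical learning survives outside of this idealization. One would also like to know how close a single machine can come to doing as well as every other machine, whatever the data. Putnam's argument and its descendants show that something must be given up (Sterkenburg 2019, 2026; Belot 2020). They do not say how much.

We will see that the two questions have the same exact answer. Count both errors and silences as failures, and measure failure rates by upper density.

- For each computable $r\in(0,1/2]$ there is a machine that, on every sequence on which some machine has failure rate at most $a$, has failure rate at most $r+a(1-r)/r$. One machine serves for all $a$ (Section 3).
- These guarantees cannot be improved, even for noisy computable patterns. The worst-case failure rate of every machine, as a function of $a>0$, lies on or above one of these lines (truncated at 1), for some $r\in[0,1/2]$ (Section 5).
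- Hence, for $0<a\le1/4$, the best accuracy that machines can guarantee is
$$\left(1-\sqrt a\right)^2 .$$
 One percent of noise costs nineteen percent of the predictions. Machines can be sure of beating chance if $a<3/2-\sqrt2\approx 8.6\%$, and cannot if $a$ exceeds this value.

The reason for the square root is simple. Any errors that a machine is prepared to make can be extracted from it by a noiseless sequence, because its errors can be found by search. So it must limit itself to some error rate $r$. But then noise at rate $r$ is enough to make it fail at every step, and a noise budget of $a$ pays for this during a fraction $a/r$ of the time. The best compromise is $r=\sqrt a$. Section 6 draws the consequences for Bayesians. Section 7 shows that the damage is done by bursts of noise, and that tossing coins does not remove the square root.

The closest earlier positive results on noisy data concern classes of predictors that can be computably listed and that always answer. Leshem (2026) gives a total computable probabilistic predictor that competes with all primitive recursive ones, and notes that none competes with all computable ones. Kalociński and Steifer (2025) show, in online classification, that vanishing regret for computable learners that always answer requires the hypotheses to lie in a computably enumerable class of total functions. Here there is no restriction on the rivals.

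Our construction uses multiplicative weights (Littlestone and Warmuth 1994), with the linear update of Cesa-Bianchi, Mansour, and Stoltz (2007) and the usual restarts (Cesa-Bianchi and Lugosi 2006). The weights are approximated from below, as in Zvonkin and Levin (1970). Abstention has been studied in that literature (e.g., Neu and Zhivotovskiy 2020), but there it is a choice that the learner knows it has made. Our learner never finds out that it, or a rival, has been silent. The new ingredient in the construction is a way of updating weights without this information.

## 2. Framework

### 2.1 Strings and Machines

Strings are finite and binary, and sequences are infinite and binary. We write $|\sigma|$ for the length of $\sigma$, $X{\restriction}n$ for the first $n$ bits of $X$, and $\sigma\sqsubseteq\tau$ when $\tau$ extends $\sigma$. The number of positions at which two strings of equal length differ is $d(\sigma,\tau)$.

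An *extrapolator* is a Turing machine computing a partial function from strings to bits. It is *silent* on the inputs for which it gives no output. Fix a computable list $N_1,N_2,\dots$ of the extrapolators, obtained from a list of all machines by treating any output other than a bit as silence.

### 2.2 Keeping Score

**Definition 1.** Let $M$ be an extrapolator and $\sigma$ a string. Each position $k\le|\sigma|$ is a *hit*, an *error*, or a *silence*, according as $M$ on input $\sigma{\restriction}(k-1)$ outputs $\sigma(k)$, outputs the other bit, or is silent. Let $E_M(\sigma)$ be the number of errors, and let $F_M(\sigma)$ be the number of *failures* (errors and silences together). The *failure rate* of $M$ on $X$ is $\limsup_n F_M(X{\restriction}n)/n$.

Hits and errors can be computably enumerated. In general, silences cannot.

To treat Bayesians who settle ties by tossing a coin, we also allow a silence to be charged less than an error. For rational $c\in(0,1]$, put
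$$L^c_M=E_M+c\,(F_M-E_M),$$
and define the *$c$-loss rate* on $X$ by the corresponding limit superior. The main case is $c=1$, where $L^c_M=F_M$.

Podnieks (1974) and Belot (forthcoming) require a successful learner to be silent only finitely often. We instead charge for each silence. Proposition 7 shows that under the stricter convention no machine can tolerate any positive level of arbitrary noise.

### 2.3 Noise

**Definition 2.** Let $0<a\le1$. A sequence $X$ is *$a$-noisy* if there is a computable sequence $S$ with
$$\limsup_n d(X{\restriction}n,S{\restriction}n)/n\le a .$$
It is *$a$-predictable* if some extrapolator has failure rate at most $a$ on it.

The $a$-noisy sequences are those coarsely computable at density $1-a$ in the sense of Hirschfeldt *et al.* (2016). Each is $a$-predictable, by the extrapolator that recites $S$. We prove our main upper bounds for $a$-predictable sequences and our lower bounds for $a$-noisy ones.

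**Definition 3.** $W^c_M(a)$ is the supremum of the $c$-loss rates of $M$ on $a$-noisy sequences, and $V^c(a)=\inf_M W^c_M(a)$. We omit $c$ when it is 1.

**Example 1.** Set computability aside and fix $\varepsilon>0$. List the pairs $(S,m)$ with $S$ computable and $m$ a natural number. At each step, follow the first pair such that $d(X{\restriction}t,S{\restriction}t)\le(a+\varepsilon)t+m$ for all $t$ so far. If $X$ is $a$-noisy, some pair is never rejected. So this learner by enumeration settles on such a pair and has failure rate at most $a+\varepsilon$.

No deterministic predictor can guarantee less than $a$. Fix a set of positions of density $a$, let $X$ be 0 off this set, and on it choose each bit so that the predictor fails.

## 3. Learning on Credit

Our machine gives each rival an amount of credit, and answers as soon as enough credit is behind one bit. A rival loses credit when it fails, and ought to gain credit when it succeeds and our machine fails.

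The difficulty is that our machine cannot recognize its own silences. So it rewards all of the credit that gets behind the correct bit *before it has answered*. If it stays silent, every successful rival is thereby rewarded in full. If it answers correctly, only a limited amount is paid out. A small tax on all credit covers the expense.

**Proposition 1.** Let $r\in(0,1/2]$ and $c\in(0,1]$ be rational. There is an extrapolator $M=M_{r,c}$ such that for every $i$ and every string $\sigma$ of length $n$,
$$L^c_M(\sigma)\;\le\; rn+c\,\frac{1-r}{r}\,F_{N_i}(\sigma)+\frac{4(i+1)}{r}\sqrt n .$$

*Proof.* Put $\lambda=(1-r)/r\ge1$ and $\theta=r/c$. Divide the positions into consecutive blocks of lengths $4,4^2,4^3,\dots$. In the block of length $4^k$ let $\eta=r2^{-k}$. Since $r+c\lambda\le1/r$, we have $\eta(r+c\lambda)\le1/2$.

*The machine.* By recursion on $|\sigma|$ we define computable non-negative rationals $w_i^s(\sigma)$, the credit of $N_i$ at $\sigma$ as it appears at stage $s\geq0$. These will be non-decreasing in $s$, and zero when $i>s$. Whenever position $|\sigma|+1$ begins a block, we reset the credits to $w^s_i(\sigma)=2^{-i}$ for $i\le s$.

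Suppose that the credits at $\sigma$ are defined. For each bit $b$, let $v_i^s(\sigma,b)$ be $w_i^s(\sigma)$ if $N_i$ outputs $b$ on input $\sigma$ within $s$ steps, and let it be 0 otherwise. On input $\sigma$, $M$ searches for the least stage $s^*$ at which
$$\sum_i v_i^{s^*}(\sigma,b)>\theta$$
for some $b$, and outputs the least such $b$. Note that $s^*\ge1$. If there is no such stage, $M$ is silent and we put $s^*=\infty$.

The credit that has arrived before the answer is
$$u_i^s(\sigma,b)=v_i^{\min\{s,\,s^*-1\}}(\sigma,b).$$
This can be computed by running the search through stage $s$. It is non-decreasing in $s$, and
$$u_i^s(\sigma,b)\le v_i^s(\sigma,b),\qquad \sum_i u_i^s(\sigma,b)\le\theta. \tag{1}$$

Now write $w,v,u$ for $w_i^s(\sigma),v_i^s(\sigma,b),u_i^s(\sigma,b)$, and define
$$w_i^s(\sigma b)=w+\eta\,\bigl[\,B-rw-c\lambda(w-v)\,\bigr], \tag{2}$$
where
$$B=\begin{cases} w &\text{if } s^*\le s\text{ and }M(\sigma)\ne b,\\ c\,(u+w-v)&\text{otherwise.}\end{cases}$$
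At the end of a block we still compute (2), and then overwrite it by the reset.

In the two cases, the right side of (2) is respectively
$$(1+\eta-\eta r-\eta c\lambda)\,w+\eta c\lambda\,v
\quad\text{and}\quad
(1+\eta c-\eta r-\eta c\lambda)\,w+\eta c(\lambda-1)\,v+\eta c\,u .$$
All of these coefficients are non-negative. As $s$ increases, the case can change only from the second to the first, and by (1) this cannot decrease $B$. So $w_i^s(\sigma b)$ is non-negative and non-decreasing in $s$. It is also zero for $i>s$, and the recursion is complete.

From now on $w_i,v_i,u_i,B_i$ denote limits as $s\to\infty$. Equation (2) holds for the limits, with the first case applying exactly when $M$ errs.

*Total credit never exceeds 1.* It equals 1 after a reset. Suppose that $Q=\sum_i w_i(\sigma)\le1$. Let $R=\sum_i v_i(\sigma,b)$, and let $Q'$ be the total given by (2) at $\sigma b$.

If $M$ errs, then more than $\theta$ of the credit is behind the other bit, so $Q-R>\theta$. Hence
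$$Q'-Q=\eta\,[(1-r)Q-c\lambda(Q-R)]\le\eta\,[(1-r)-\lambda r]=0 .$$
If $M$ does not err, then (1) and $\lambda\ge1$ give
$$Q'-Q=\eta\,\Bigl[c\sum_i u_i-rQ-c(\lambda-1)(Q-R)\Bigr]\le\eta r\,(1-Q).$$
Either way, $Q'\le1$.

*A rival that does well gains credit.* Let $\ell\in\{0,c,1\}$ be the loss of $M$ at the step from $\sigma$ to $\sigma b$. Let $f$ be 1 if $N_i$ fails at this step and 0 otherwise, so that $w_i-v_i=fw_i$.

We have $B_i\ge\ell w_i$. This is immediate for errors and hits. For silences it holds because then $u_i=v_i$. Therefore
$$w_i(\sigma b)\ge w_i(\sigma)\,(1+\eta g),\qquad\text{where } g=\ell-r-c\lambda f .$$
Here $|\eta g|\le2^{-k}\le1/2$, so $\ln(1+\eta g)\ge\eta g-4^{-k}$. The credit of $N_i$ starts the block at $2^{-i}$ and never exceeds 1. So, summing over any initial part of the block,
$$\eta\sum g\le i\ln2+1,\qquad\text{whence}\qquad\sum g\le (i+1)\,2^k/r .$$
If position $n$ lies in the $K$th block, then $n\ge4^{K-1}$ and $\sum_{k\le K}2^k\le4\sqrt n$. Adding over blocks gives the result. □

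**Corollary 1.** For each computable $r\in(0,1/2]$ and rational $c\in(0,1]$ there is an extrapolator $M_{r,c}$ whose $c$-loss rate on every $a$-predictable sequence, for every $a$, is at most $r+ca(1-r)/r$.

*Proof.* For rational $r$, divide the bound of Proposition 1 by $n$. In general, choose a computable sequence of rationals $r_k\in[r/2,1/2]$ converging to $r$, and use $r_k$ in the $k$th block. The estimate for each block is as before. Replacing $r_k$ by $r$ in the sum of these estimates changes it by $o(n)$. □

## 4. Traps

To prove lower bounds, we must build a computable pattern that can be made harmful by a little noise. The noise may depend on where the machine is silent, so it will not in general be computable. The pattern must therefore be built without knowing what noise the machine has already seen. This section provides two tools for the purpose.

**Definition 4.** Let $P$ be a set of strings and let $a>0$. A string $z$ is an *$a$-trap for $P$ at $\sigma$* if there is a string $y$, called a *witness*, such that $|y|\le|z|$, $\sigma y\in P$, and
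$$d(y{\restriction}j,z{\restriction}j)\le a\,(|\sigma|+j)\quad\text{for all } j\le|y| .$$

Think of $z$ as a stretch of the pattern, of $y$ as its noisy version, and of $P$ as the set of records on which the machine looks bad. If $z$ is a trap at $\sigma\tau$, then $\tau z$ is a trap at $\sigma$.

**Proposition 2.** Suppose that there are a string $\sigma_0$ and an algorithm that, given any $\sigma\sqsupseteq\sigma_0$, outputs an $a$-trap for $P$ at $\sigma$. Then some $a$-noisy sequence has infinitely many initial segments in $P$.

*Proof.* We lay a trap for every possible past. Let $\pi_1,\pi_2,\dots$ computably list the extensions of $\sigma_0$, each occurring infinitely often.

Build a computable sequence $S$ in steps. At step $k$, append zeros to the part built so far until its length exceeds $k|\pi_k|$, appending at least one. Let $\sigma_k$ be the result of overwriting the first $|\pi_k|$ bits of a copy of this string by $\pi_k$. Compute a trap $z_k$ at $\sigma_k$, and append $z_k$ to $S$.

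Now put $x_0=\sigma_0$. Given $x_i$, choose $k\ge i+2$ with $\pi_k=x_i$. Choose a witness $y$ for $z_k$ at $\sigma_k$, and put $x_{i+1}=\sigma_ky$. Then $x_{i+1}$ properly extends $x_i$ and belongs to $P$. Let $X$ be the union of the $x_i$.

From position $|x_i|+1$ through position $|\sigma_k|$, $X$ agrees with $S$, so the proportion of disagreements does not rise. For $|\sigma_k|\le t\le|x_{i+1}|$,
$$d(X{\restriction}t,S{\restriction}t)\le|x_i|+at\le(a+1/k)\,t .$$
Since $k\to\infty$ with $i$, the sequence $X$ is $a$-noisy. □

When $P$ is simple enough, it suffices to produce a bounded list of candidates, one of which is a trap. The argument combines a locking-sequence argument in the style of Blum and Blum (1975) with the familiar device of waiting until a bounded count reaches its maximum (compare Bienvenu, Desfontaines, and Shen 2016).

**Proposition 3.** Let $a$ be rational and let the complement of $P$ be computably enumerable. Suppose that there are a number $K$ and a partial computable function $g$ such that, for each $\sigma$, at least one of $g(\sigma,1),\dots,g(\sigma,K)$ is defined and is an $a$-trap for $P$ at $\sigma$. Then some $a$-noisy sequence has infinitely many initial segments in $P$.

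*Proof.* A string has only finitely many potential witnesses, so if it is not a trap at $\sigma$ we can eventually verify this. For each $\sigma$, consider the $2K$ possible events "$g(\sigma,j)$ is defined" and "$g(\sigma,j)$ is defined and is not a trap at $\sigma$." Those that occur can be computably enumerated. Let $\kappa(\sigma)$ be their number.

Choose $\sigma_0$ to minimize $\max_{\rho\sqsupseteq\sigma_0}\kappa(\rho)$, and call the minimum $\kappa_0$. Then every $\sigma\sqsupseteq\sigma_0$ has an extension $\rho$ with $\kappa(\rho)=\kappa_0$, and none with a larger value.

Given such a $\sigma$, search for a $\rho=\sigma\tau$ at which $\kappa_0$ events have been observed. No further event will occur at $\rho$. So some $g(\rho,j)$ has been computed and not refuted, and any such string is a trap at $\rho$. Output $\tau g(\rho,j)$ for the least such $j$. Proposition 2 now applies. □

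## 5. The Limits of Noisy Extrapolation

Fix an extrapolator $M$, and drop the subscript from $E_M$, $F_M$, and $L_M^c$. One number will control its performance at all noise levels.

**Definition 5.** The *credulity* of $M$ is
$$r(M)=\inf_\sigma\ \limsup_{n\to\infty}\ \max\{E(\tau)/n:\ \tau\sqsupseteq\sigma,\ |\tau|=n\}.$$

Write $r=r(M)$. For each $\varepsilon>0$ we have the following two facts.

(C1) There is a $\sigma_0$ such that $E(\tau)\le(r+\varepsilon)|\tau|$ for all $\tau\sqsupseteq\sigma_0$.

(C2) There is an algorithm that, given $\sigma$ and $n_0$, finds a $\rho\sqsupseteq\sigma$ with $|\rho|\ge n_0$ and $E(\rho)>(r-\varepsilon)|\rho|$.

For (C1), take a string that nearly attains the infimum and extend it far enough. For (C2), fix a rational in $(r-\varepsilon,r)$ and enumerate errors until a long enough extension is seen to have a proportion of errors exceeding it.

The *adverse continuation* of a string is obtained by repeatedly appending 1 if $M$ outputs 0 on the string so far, and appending 0 otherwise. Along it $M$ has no hits, and every 1 is an error. It need not be computable.

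**Proposition 4.** If $M$ has credulity $r$, then for every $a\in(0,1]$ and rational $c\in(0,1]$,
$$W^c_M(a)\ge\min\Bigl\{c,\ r+ca\,\frac{1-r}{r}\Bigr\},$$
where the second term is read as $\infty$ if $r=0$.

*Proof.* Let $v$ be less than the right side, and let $P=\{\pi:L^c(\pi)\ge v|\pi|\}$. Fix a small $\varepsilon>0$, a string $\sigma_0$ as in (C1), and an integer $K\ge1/\varepsilon$.

Given $\sigma\sqsupseteq\sigma_0$, use (C2) to find $\rho=\sigma\tau$ of length $n\ge K$ with $E(\rho)>(r-\varepsilon)n$. We claim that $\tau0^{Kn}$ is an $a$-trap for $P$ at $\sigma$, provided that $\varepsilon$ is small enough in terms of $a,c,r,v$. By Proposition 2, this suffices.

If $r\ge c$, then $\tau$ itself is a witness once $r-\varepsilon\ge v$. So suppose that $r<c$.

Let $e_i$ be the number of errors in the first $i$ steps of the adverse continuation of $\rho$. Let $j$ be the least $i<Kn$ with $e_i+1>a(n+i)$, or let $j=Kn$ if there is none. Let $y$ consist of the first $j$ bits of the continuation.

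For $1\le i\le j$, the number of 1's in $y{\restriction}i$ is at most $e_i\le e_{i-1}+1\le a(n+i)$. So $\tau y$ respects the noise budget, and it remains to check that $\rho y\in P$. Put $t=n+j$. Each step of $y$ is an error or a silence, so
$$L^c(\rho y)\ge E(\rho)+cj+(1-c)e_j. \tag{3}$$

If $j=Kn$, this gives $L^c(\rho y)/t\ge c-\varepsilon$, which exceeds $v$ for small $\varepsilon$.

Otherwise, the choice of $j$ and (C1) give
$$(a-\varepsilon)t\le at-1<e_j\le(r+\varepsilon)t-(r-\varepsilon)n\le rj+2\varepsilon t .$$
Thus $rj/t>a-3\varepsilon$. For $\varepsilon<a/3$ this is impossible if $r=0$. If $r>0$, then (3) yields
$$\begin{aligned}
\frac{L^c(\rho y)}t&\ge r+(c-r)\frac jt+(1-c)a-2\varepsilon\\
&\ge r+(c-r)\frac{a-3\varepsilon}r+(1-c)a-2\varepsilon .
\end{aligned}$$
As $\varepsilon\to0$ the last expression tends to $r+ca(1-r)/r$, which exceeds $v$. □

Against a very credulous machine there is a cheaper attack. Any long stretch of bits agrees at least half of the time with a constant string, so a failure need never cost more than half a bit of noise.

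**Proposition 5.** If $r(M)>1/2$, then $W_M(a)\ge\min\{1,\,1/2+a\}$ for all $a\in(0,1]$.

*Proof.* Since $W_M$ is non-decreasing, we may assume that $a$ is rational and $a\le1/2$. Let $v<1/2+a$ be rational and let $P=\{\pi:F(\pi)\ge v|\pi|\}$. The complement of $P$ is computably enumerable, because hits are.

Choose a rational $a'\in(0,a)$ with $v<1/2+a'$. Put $\gamma=2a'/(1-2a')$, so that $\gamma/2=a'(1+\gamma)$. Choose an integer $m$ with $\gamma/(2m)\le(a-a')(1+\gamma)$.

Given $\sigma$, use (C2) to find $\rho=\sigma\tau$ of large length $n$ with $E(\rho)>n/2$. Put $\ell=\lfloor\gamma n/m\rfloor$. Our $2^m$ candidates are the strings
$$\tau\,b_1^\ell\,b_2^\ell\cdots b_m^\ell,\qquad b_1,\dots,b_m\in\{0,1\}.$$

Let $y$ be the first $m\ell$ bits of the adverse continuation of $\rho$. Cut $y$ into $m$ pieces of length $\ell$, and let $b_k$ be a majority bit of the $k$th piece. Then $y$ differs from $b_1^\ell\cdots b_m^\ell$ in at most $(j+\ell)/2$ of its first $j$ positions.

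The quantity $a(n+j)-(j+\ell)/2$ is non-increasing in $j$. At $j=\gamma n$ it equals $(a-a')(1+\gamma)n-\ell/2\ge0$. So the noise budget is respected. Moreover,
$$\frac{F(\rho y)}{|\rho y|}\ge\frac{n/2+m\ell}{n+m\ell}.$$
As $n\to\infty$ the right side tends to $1/2+a'>v$. So if $n$ is required to exceed a suitable constant, one of the candidates is an $a$-trap at $\sigma$. Apply Proposition 3. □

We can now assemble the main result. For $0<r\le1/2$ put
$$T_r(a)=\min\Bigl\{1,\ r+a\,\frac{1-r}r\Bigr\},$$
and put $T_0(a)=1$.

**Proposition 6 (The Square-Root Law).**

a) For every extrapolator $M$ there is an $r\in[0,1/2]$ such that $W_M(a)\ge T_r(a)$ for all $a\in(0,1]$.

b) For every computable $r\in(0,1/2]$, the extrapolator $M_{r,1}$ satisfies $W_{M_{r,1}}(a)=T_r(a)$ for all $a\in(0,1]$.

c) We have
$$V(a)=\begin{cases}2\sqrt a-a&\text{if }0<a\le1/4,\\ 1/2+a&\text{if }1/4\le a\le1/2,\\ 1&\text{if }1/2\le a\le 1.\end{cases}$$
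The infimum defining $V(a)$ is attained whenever $a$ is computable.

All of this remains true if worst cases are taken over $a$-predictable sequences.

*Proof.* For (a), take $r=\min\{r(M),1/2\}$ and use Proposition 4 or Proposition 5.

The function $r\mapsto r+a/r-a$ is strictly decreasing up to $r=\sqrt a$ and strictly increasing afterwards. Its minimum over $(0,1/2]$ is therefore $2\sqrt a-a$ if $a\le1/4$, and $1/2+a$ otherwise. With (a) and Corollary 1, this gives (c).

For (b), Corollary 1 and (a) give $T_{r'}\le W_{M_{r,1}}\le T_r$ for some $r'\in[0,1/2]$. At $a=r^2$ the unique minimizer of $r'\mapsto T_{r'}(a)$ is $r$. So $r'=r$.

The last claim holds because Corollary 1 covers all $a$-predictable sequences, and these include the $a$-noisy ones. □

**Corollary 2.** If $a<3/2-\sqrt2$, some extrapolator has failure rate below $1/2$ on every $a$-predictable sequence. If $a>3/2-\sqrt2$, none has failure rate below $1/2$ on every $a$-noisy sequence.

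*Proof.* $V$ is strictly increasing on $(0,1/2]$, and $1-V(a)=(1-\sqrt a)^2$ equals $1/2$ at $a=3/2-\sqrt2$. □

**Corollary 3.** No extrapolator attains $V(a)$ at two different values of $a\in(0,1/4]$. If $M$ has failure rate zero on every computable sequence, then $W_M(a)=1$ for every $a>0$.

*Proof.* If $M$ attains $V(a)$ with $a\le1/4$, then the $r$ of Proposition 6(a) must be $\sqrt a$.

For the second claim, suppose that $r(M)>0$. Iterating (C2) produces a computable sequence on which $M$ has positive failure rate. So $r(M)=0$, and Proposition 4 applies. □

So Podnieks's machine cannot be repaired. Any machine that shares its virtue is helpless against arbitrarily low levels of noise. But if we accept an arbitrarily small failure rate $r$ on noiseless data, performance degrades linearly with the noise.

The machines that achieve this must sometimes be silent infinitely often.

**Proposition 7.** Let $a>0$. If $M$ is silent on only finitely many initial segments of each $a$-noisy sequence, then $W_M(a)=1$.

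*Proof.* We may assume that $a=1/D$ for an integer $D$. Fix an integer $K\geq 1$. Let $P$ consist of the strings $\pi$ such that either $M$ is silent on $\pi$ or $F(\pi)\ge|\pi|\,K/(K+D)$. Its complement is computably enumerable.

Given $\sigma$, put $\ell=|\sigma|+1$ and pad $\sigma$ with zeros to a string $\rho$ of length $D\ell$. The adverse continuation of $\rho$ can be computed up to the first string on which $M$ is silent. For $0\le j\le K$, let the $j$th candidate consist of the padding, then the first $j\ell$ bits of this continuation, then $0^\ell$. The candidate is undefined if the computation of those $j\ell$ bits gets stuck.

If the first $K\ell$ bits can be computed, they are all errors, and the $K$th candidate is a trap with no noise. Otherwise $M$ falls silent after $h<K\ell$ bits. The string on which it does so can be reached from the candidate with $j=\lfloor h/\ell\rfloor$ by changing fewer than $\ell=a|\rho|$ bits, all lying beyond $\rho$. So that candidate is a trap.

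By Proposition 3, some $a$-noisy sequence has infinitely many initial segments in $P$. Only finitely many of these are silences, so the failure rate on it is at least $K/(K+D)$. And $K$ was arbitrary. □

## 6. Bayesian Learning

Let $\mu$ be a computable probability measure on sequences that gives every string positive probability. Call such a measure a *computable prior*. An agent with this prior guesses the bit $b$ for which $\mu(b\mid\sigma)>1/2$, and faces a *tie* if there is no such bit.

Strict inequalities between computable reals can be verified. So these guesses are given by an extrapolator $M_\mu$, which is silent exactly at ties. Conversely, for every extrapolator $M$ there is a computable prior $\mu$ such that $M_\mu$ and $M$ compute the same partial function (Belot forthcoming, Proposition 11).

It may seem harsh to count a tie as a failure, since an undecided Bayesian would simply guess. Recognizing ties is not in general a computable task. But even if we grant this ability for free, the square root remains.

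**Proposition 8.** The infimum, over computable priors, of the worst-case failure rate on $a$-noisy sequences is:

a) $V(a)$, if ties count as failures;

b) $\min\{1/2,\ \sqrt{2a}-a/2\}$, if ties are settled by a fair coin and we count expected failures;

c) $2\sqrt a-a$, if ties are always settled in favour of one fixed bit and $a\le1/4$.

The same values hold for $a$-predictable sequences.

*Proof.* Part (a) follows from Proposition 6 and the correspondence just described.

For (b), the expected number of failures is $L^{1/2}_{M_\mu}$, so we must find $V^{1/2}(a)$. For every $r>0$,
$$r+\frac a2\cdot\frac{1-r}r\ge\sqrt{2a}-\frac a2 ,$$
with equality at $r=\sqrt{a/2}$. Proposition 4 therefore gives the lower bound. The machine that is always silent achieves $1/2$. If $a\le1/2$, Corollary 1 comes arbitrarily close to $\sqrt{2a}-a/2$. If $a>1/2$, that quantity exceeds $1/2$.

For (c), settling ties cannot increase the number of failures, so the upper bound follows from (a). For the lower bound, suppose by symmetry that ties go to 1. Repeat the proof of Proposition 4 for $M_\mu$ with $c=1$, defining $P$ by the failures of the tie-breaking agent. The only failures counted in that proof are errors of $M_\mu$ and steps of an adverse continuation. All of these are still failures, since an adverse continuation follows each silence with 0. So the worst-case rate is at least $\min\{1,r+a(1-r)/r\}\ge2\sqrt a-a$, where $r=r(M_\mu)$. □

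Thus Bayesians can implement the optimal machines. A coin for ties is worth exactly a halving of the noise, up to the point where pure guessing takes over. It moves the break-even level from $3/2-\sqrt2$ to $3-2\sqrt2$.

## 7. Steady Noise and Tossed Coins

Our traps concentrate their noise in bursts whose length is proportional to that of the preceding record. This feature is essential.

**Definition 6.** A sequence $X$ is *$(a,q)$-noisy* if there is a computable $S$ such that the set $\Delta$ of positions where $X$ and $S$ differ has upper density at most $a$, and
$$\max_{m\le n}\,\bigl(\,|\Delta\cap(m,n]|-q(n-m)\,\bigr)=o(n).$$

The new condition bounds the peak intensity of the noise by $q$, in the sense of the maximal density of Pólya (1929). If $\Delta$ has a limiting density of at most $a$, then $X$ is $(a,a)$-noisy. This covers, almost surely, independent flips with a fixed probability of at most $a$.

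**Proposition 9.** For each $q\in(0,1]$ and $\varepsilon>0$ there is an extrapolator that, on every $(a,q)$-noisy sequence, is silent only finitely often and has failure rate at most $q+\varepsilon$.

*Proof.* We may assume that $q$ and $\varepsilon$ are rational. Put $\varepsilon_i=\varepsilon2^{-i-1}$ for $i\ge1$. The $k$th *epoch* consists of the inputs $\sigma$ with $k!\le|\sigma|<(k+1)!$.

For this epoch, dovetail the first $k$ programs on the inputs $1,\dots,(k+1)!$. Add a program to a list once it has returned a bit on each of these inputs. The list and its order depend only on $k$.

Say that $\sigma$ *discredits* a listed program $i$ if there are $m\le t$, with $k!\le t\le|\sigma|$, such that the program disagrees with $\sigma$ at more than $q(t-m)+\varepsilon_it$ positions in $(m,t]$. On input $\sigma$, our machine generates the list until it meets a program that $\sigma$ does not discredit. It then outputs that program's bit for position $|\sigma|+1$.

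Let $X$ be $(a,q)$-noisy. In all sufficiently late epochs, a fixed program for the underlying $S$ is listed and is never discredited. So the machine always answers in those epochs.

Within such an epoch, discredit is permanent. So each program $i$ that is followed at all is followed on a single interval of positions $(m,t]$. It is not discredited by $X{\restriction}(t-1)$, so it errs at most $q(t-m)+\varepsilon_it+1$ times there. The failures in positions $(k!,n]$, for $n\le(k+1)!$, therefore number at most $q(n-k!)+\varepsilon n/2+k$.

Apply this also to the preceding epoch, and count all earlier positions as failures. For large $k$ and $k!<n\le(k+1)!$ we get
$$F(X{\restriction}n)\le(q+\varepsilon)n+2k+(k-1)!=(q+\varepsilon)n+o(n).\qquad\square$$

So against noise with a limiting density, machines do as well as the agent of Example 1, given the same bound on the noise. Against uneven noise they pay for its peak intensity rather than its average, even if they can toss coins.

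A *probabilistic extrapolator* is a machine that uses fair coin tosses and outputs the bit $b$ on input $\sigma$ with some probability $p_b(\sigma)$. These probabilities can be computably approximated from below, and $p_0+p_1\le1$. Let $E$ and $F$ now denote expected numbers of errors and failures on a fixed string. Failure rate and credulity are defined as before, and (C1) and (C2) still hold. Every extrapolator is a probabilistic extrapolator.

**Proposition 10.** Let $0<q\le1/2$ and $q^2\le a\le 1$. Every probabilistic extrapolator has worst-case failure rate at least $q$ on the $(a,q)$-noisy sequences.

*Proof.* Let $r$ be the credulity, let $0<v<q$, and let $P=\{\pi:F(\pi)\ge v|\pi|\}$. Choose a rational $\gamma>0$ such that $\beta=\gamma/(1+\gamma)$ lies in $(v,q)$. Note that $\gamma<1$. Fix a small $\varepsilon>0$ and a string $\sigma_0$ as in (C1).

Given $\sigma\sqsupseteq\sigma_0$, find $\rho=\sigma\tau$ of large length $n$ with $E(\rho)>(r-\varepsilon)n$. Put $j=\lfloor\gamma n\rfloor$ and $t=n+j$. We show that $\tau0^j$ is an $a$-trap at $\sigma$.

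Let $Y$ consist of $j$ independent bits, each equal to 1 with probability $q$. At each step of $Y$, given the past, the probability of a hit is $p_0(1-q)+p_1q$ and that of an error is $p_0q+p_1(1-q)$. Since $q\le1/2$, the first is at most $(1-q)/q$ times the second. By (C1), $E(\rho Y)-E(\rho)\le rj+2\varepsilon t$ for every value of $Y$. So the mean of $F(\rho Y)/t$ is at least
$$(r-\varepsilon)\frac nt+\frac jt-\frac{1-q}q\Bigl(r\,\frac jt+2\varepsilon\Bigr).$$
As $n\to\infty$ and $\varepsilon\to0$, this tends to $\beta+r(1-\beta/q)\ge\beta$. So for small $\varepsilon$ and all large $n$, the mean exceeds $v+\varepsilon$.

Call $Y$ *even* if each interval $I$ of its positions contains at most $q|I|+n^{2/3}$ ones. By the inequality of Hoeffding (1963), the probability that $Y$ is not even is at most $n^2\exp(-2n^{1/3})$. Since $F(\rho Y)/t\le1$, for large $n$ there is an even $y$ with $\rho y\in P$.

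For $i\le j$, the number of ones in $y{\restriction}i$ is at most
$$qi+n^{2/3}\le q\beta(n+i)+n^{2/3}\le q^2(n+i),$$
again for large $n$. So $\tau y$ is a witness.

Now run the construction of Proposition 2 with these witnesses. It gives an $a$-noisy $X$ with failure rate at least $v$. Beyond $\sigma_0$, $X$ differs from $S$ only within even stretches, and the lengths $n$ at which these begin at least double each time. So any interval $(m,n']$ contains at most $q(n'-m)+O(n'^{\,2/3})$ disagreements. Hence $X$ is $(a,q)$-noisy. □

**Corollary 4.** Let $0<a\le1/4$.

a) Every probabilistic extrapolator has worst-case failure rate at least $\sqrt a$ on the $a$-noisy sequences.

b) For $a\le q\le1$, the infimum over extrapolators of the worst-case failure rate on $(a,q)$-noisy sequences lies between $\min\{q,\sqrt a\}$ and $\min\{q,2\sqrt a-a\}$. In particular, it equals $q$ whenever $q\le\sqrt a$.

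*Proof.* For the lower bounds, apply Proposition 10 with peak intensity $\sqrt a$ in (a) and $\min\{q,\sqrt a\}$ in (b). The upper bounds come from Propositions 9 and 6. □

## 8. The Bottom Line

| Learner | Optimal worst-case failure rate | At $a=1\%$ |
|---|---|---|
| Deterministic, no computational constraints | $a$ | 1% |
| Extrapolator, noise of peak intensity at most $a$ | $a$ | 1% |
| Extrapolator | $2\sqrt a-a$ | 19% |
| Computable Bayesian, ties lost or settled by a fixed bit | $2\sqrt a-a$ | 19% |
| Computable Bayesian, ties settled by a coin | $\min\{1/2,\sqrt{2a}-a/2\}$ | about 13.6% |
| Probabilistic extrapolator | between $\sqrt a$ and $2\sqrt a-a$ | 10% to 19% |
| Extrapolator that eventually always answers | $1$ | 100% |

Table 1: Extrapolating computable patterns through noise of upper density at most $a$, for $0<a\le1/4$.

Universal mechanical learning survives noise. For each $\varepsilon\in(0,1]$, one machine keeps its failure rate at most $\varepsilon$ on every sequence on which any machine can keep its own at most $\varepsilon^2/4$. It can be taken to be a computable Bayesian. We have not determined the exact value for probabilistic machines, or the exact dependence on peak intensities above $\sqrt a$.

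Putnam was nonetheless right that no machine is cleverest, and Proposition 6 says precisely what choice must be made. Judged by their worst cases at each noise level, the optimal machines form a continuum of inductive methods, to borrow the phrase of Carnap (1952). Its parameter is the rate at which a machine is prepared to be fooled by noiseless data. A machine that refuses to be fooled at any positive rate can be made to fail almost always by arbitrarily little noise.

## References

Belot, G. (2020) "Absolutely No Free Lunches!" *Theoretical Computer Science* 845 159–180.

Belot, G. (forthcoming) "Mechanical Turkeys." *Journal of Philosophical Logic*.

Bienvenu, L., D. Desfontaines, and A. Shen (2016) "Generic Algorithms for Halting Problem and Optimal Machines Revisited." *Logical Methods in Computer Science* 12(2). arXiv:1505.00731.

Blum, L. and M. Blum (1975) "Toward a Mathematical Theory of Inductive Inference." *Information and Control* 28 125–155.

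Carnap, R. (1952) *The Continuum of Inductive Methods*. Chicago: University of Chicago Press.

Cesa-Bianchi, N. and G. Lugosi (2006) *Prediction, Learning, and Games*. Cambridge: Cambridge University Press.

Cesa-Bianchi, N., Y. Mansour, and G. Stoltz (2007) "Improved Second-Order Bounds for Prediction with Expert Advice." *Machine Learning* 66 321–352.

Hirschfeldt, D., C. Jockusch, T. McNicholl, and P. Schupp (2016) "Asymptotic Density and the Coarse Computability Bound." *Computability* 5 13–27.

Hoeffding, W. (1963) "Probability Inequalities for Sums of Bounded Random Variables." *Journal of the American Statistical Association* 58 13–30.

Kalociński, D. and T. Steifer (2025) "Computable Universal Online Learning." arXiv:2510.18352.

Leshem, A. (2026) "Universal Individual-Sequence Prediction with a Primitive-Recursive Superpredictor." arXiv:2607.25712.

Littlestone, N. and M. Warmuth (1994) "The Weighted Majority Algorithm." *Information and Computation* 108 212–261.

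Neu, G. and N. Zhivotovskiy (2020) "Fast Rates for Online Prediction with Abstention." arXiv:2001.10623.

Podnieks, K. (1974) "Comparing Various Concepts of Function Prediction. I." *Scientific Proceedings of Latvia State University* 210 68–81. In Russian.

Podnieks, K. (1975) "Comparing Various Concepts of Function Prediction. II." *Scientific Proceedings of Latvia State University* 233 35–44. In Russian.

Pólya, G. (1929) "Untersuchungen über Lücken und Singularitäten von Potenzreihen." *Mathematische Zeitschrift* 29 549–640.

Putnam, H. (1963) *Probability and Confirmation*. Washington DC: US Information Agency.

Sterkenburg, T. (2019) "Putnam's Diagonal Argument and the Impossibility of a Universal Learning Machine." *Erkenntnis* 84 633–656.

Sterkenburg, T. (2026) "Solomonoff Induction." arXiv:2603.20274.

Zvonkin, A. and L. Levin (1970) "The Complexity of Finite Objects and the Development of the Concepts of Information and Randomness by Means of the Theory of Algorithms." *Russian Mathematical Surveys* 25(6) 83–124.
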